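# The Computational Cost of Learning Where and When to Switch

Claude

*Autonomous unpublished manuscript*

## Abstract

`Fixed-Share` tracks the best of $n$ experts by switching, at a fixed rate $\alpha$, to an expert drawn from a fixed prior. The rate can be learned efficiently with logarithmic regret. Given unlimited computation, the prior can be learned as well, at a cost of $O(n\log T)$ over $T$ rounds. For fixed $n$, an arbitrary distribution of segment lengths can be learned at a cost of $O(\sqrt T)$. We show that, if noisy linear equations are hard to solve, no polynomial-time algorithm comes close to either bound.

For every fixed rational $0<\alpha<1$, subexponential hardness of learning parity with noise (LPN) rules out regret $\mathrm{poly}(n)\,T^{1-\delta}$ with respect to the best prior. When the experts' predictions are close to each other, average regret $\varepsilon$ can be reached in time $n^{O(\log(1/\varepsilon))}$. The order of this exponent is optimal under the sparse parity assumption.

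For segment lengths, polynomial hardness of LPN rules out a cost of $O(T^{1-\delta})$, already with two experts. If there are at least $L^\kappa$ segments of length at most $L$, for fixed $\kappa\ge2$ and large $L$, then the best polynomial-time cost is $\Theta(\kappa^{-1}\log L)$ per switch. Here the lower bound assumes hardness of sparse noisy equations over a prime field.

## 1 Introduction

A forecaster observes outcomes $x_1,\dots,x_T$ from a fixed finite alphabet. Before round $t$, each expert $\xi\in\Xi=\{1,\dots,n\}$, with $n\geq 2$, announces a distribution $P_\xi(\cdot\mid x^{t-1})$. The forecaster then announces $Q(\cdot\mid x^{t-1})$ and is charged $-\ln Q(x_t\mid x^{t-1})$. Its total loss is $-\ln Q(x^T)$, where $Q(x^T)$ is the product of these probabilities. Likewise, $P_{\xi^T}(x^T)$ is the probability obtained by following expert $\xi_t$ in round $t$. We write $\log$ for the binary logarithm.

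When the best expert changes over time, the standard tool is `Fixed-Share` [Herbster and Warmuth, 1998]. It is the Bayesian forecaster for a model with three ingredients: a switching rate, a prior from which new experts are drawn, and geometrically distributed segment lengths. A poor choice of any of them can cost a loss linear in $T$. This paper asks which of these choices can be left to an efficient learning algorithm. Four lines of earlier work bear on the question.

**Learning the Rate** Volf and Willems [1998], Monteleoni and Jaakkola [2003], and De Rooij and Van Erven [2009] learn the rate in polynomial time with regret $O(\log T)$. The last paper isolates the reason in a *lifting lemma*: a uniform regret bound for predicting the switches, as if they were observed, remains valid when they are hidden behind the experts. If the predictor for the switches is a small hidden Markov model (HMM), its running time lifts too.

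**Learning Where to Switch** Mixing past posteriors [Bousquet and Warmuth, 2002] and its successors [Koolen et al., 2012] favour experts that were useful before. Their guarantees contain a cost for every switch, and do not give sublinear regret with respect to the best prior. Such regret is efficiently attainable at the two extreme rates. For $\alpha=0$, the uniform prior is within $\ln n$ of the best. For $\alpha=1$, the problem is Cover's [1991] universal portfolio problem, where regret $O(n\log T)$ is attainable in randomised polynomial time [Kalai and Vempala, 2002].

**Learning When to Switch** A known distribution of segment lengths is easy to accommodate [Adams and MacKay, 2007, Koolen and de Rooij, 2013]. If the distribution is unknown but the switches are observed, one has to predict a renewal process. The minimax redundancy is then of order $\sqrt T$ [Csiszár and Shields, 1996], and context tree weighting attains it efficiently up to a logarithmic factor [Garivier, 2006]. Chen and Ma [2026] give a polynomial-time minimax predictor for the next symbol of a stationary renewal process.

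**Hardness for General HMMs** Noisy parities can be embedded in probabilistic automata and HMMs [Kearns et al., 1994, Mossel and Roch, 2006], which makes prediction hard [Han et al., 2024]. Those reductions design the transition structure so that it computes a parity. That freedom is absent here, since in our models the hidden process starts afresh at every switch.

**The Cost of Lifting** Both the prior and the segment lengths are easy to learn from observed switches, and the regret bounds lift. We prove, under hardness assumptions stated below, that efficiency does not. The lower bounds apply to all forecasters, whether or not they are Bayesian or predict with a mixture of the experts. In particular, learning the prior is hard at every fixed rational rate strictly between the two easy ones. For each problem we also give an algorithm that matches a lower bound in a specified regime.

**Outline** Section 2 defines the two problems and states the main results. Section 3 treats the prior and Section 4 the segment lengths. Proofs are in the appendix.

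## 2 Switching Models

### 2.1 Priors and Segment Lengths

**Fixed-Share with a Prior** Let $w$ be a distribution on $\Xi$. In the HMM $\mathbb F_{\alpha,w}$ the first expert is drawn from $w$. After each round the expert is redrawn from $w$ with probability $\alpha$, and kept with probability $\bar\alpha=1-\alpha$ [Koolen and de Rooij, 2013]. We take $\alpha$ to be known, and define the *prior regret* as

$$\max_w\ \ln\frac{\mathbb F_{\alpha,w}(x^T)}{Q(x^T)}.$$

The uniform mixture over all $w$ gives any sequence of at most $T$ draws at least $(T+1)^{-(n-1)}$ times its probability under any particular $w$. Summing over the hidden draws, as in the lifting lemma, shows that this mixture has prior regret at most $(n-1)\ln(T+1)$.

We call the experts *close* if, in every round and for all $\xi$ and $x$,

$$|P_\xi(x\mid x^{t-1})-P_1(x\mid x^{t-1})|\le\tfrac{\alpha}{10}\,P_1(x\mid x^{t-1}).$$

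**Arbitrary Segment Lengths** Suppose $\xi^T$ consists of $m$ maximal constant segments, with lengths $\ell_1,\dots,\ell_m$. Their empirical entropy $\hat H$ is given by

$$m\hat H=\min_p\sum_{i=1}^m-\ln p(\ell_i),\tag{1}$$

where $p$ ranges over distributions on the positive integers. The minimum is attained by the empirical distribution $\hat p$. We define the *excess* of $Q$ with respect to $\xi^T$ as

$$X=\ln\frac{P_{\xi^T}(x^T)}{Q(x^T)}-\Big(m\hat H+\ln n+(m-1)\ln(n-1)\Big).\tag{2}$$

A forecaster that knows $\hat p$ achieves $X\le0$: it uses the HMM that draws lengths from $\hat p$ and switches to a uniformly chosen other expert. Thus $X$ is the cost of not knowing $\hat p$, and a lower bound on $X$ is also a lower bound on the regret with respect to the best such HMM. Restricting (1) to geometric $p$ recovers, up to the treatment of the last segment, the usual bound for optimally tuned `Fixed-Share`.

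### 2.2 Noisy Linear Equations

Let $q$ be prime. Let $\nu$ be the distribution on $\mathbb Z_q$ that has $\nu(0)=9/10$ and is uniform on the other residues. We are given independent samples $(a,b)\in\mathbb Z_q^d\times\mathbb Z_q$. In the *planted* case, $b=\langle a,s\rangle+e$ for a common secret $s$ and independent errors $e\sim\nu$. In the *null* case, $b$ is uniform and independent of $a$. A *detector* is a randomised algorithm that, for all large $d$, accepts with probability at least $2/3$ in the planted case and at most $1/3$ in the null case.

Each lower bound uses one of the following assumptions.

- **LPN.** For $q=2$ and uniform $a$ and $s$, no detector runs in time $\mathrm{poly}(d)$.
- **Subexponential LPN.** For the same problem, no detector runs in time $2^{O(\sqrt d)}$.
- **Sparse Parity.** Let $q=2$, let $a$ be uniform, and let $s$ be uniform among vectors of weight $k$. There is a $\beta>0$ such that, for every large constant $k$, no detector runs in time $O(d^{\beta k})$.
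- **Sparse Equations.** Let $q$ be the least prime $\ge d$, let $s$ be uniform, and let $a$ be uniform among vectors with $k$ nonzero entries. There is a $\beta>0$ such that, for every large constant $k$, no detector runs in time $\mathrm{poly}(d)$ using $\lceil d^{\beta k}\rceil$ samples.

The best known algorithm for LPN takes time $2^{O(d/\log d)}$ [Blum et al., 2003]; the subexponential assumption is of the kind used by Yu and Zhang [2016]. Valiant [2015] learns sparse parities in time roughly $d^{0.8k}$. For assumptions of the last kind see Alekhnovich [2003] and, over larger fields, Dao et al. [2023].

### 2.3 Regret Bounds

Algorithms are told $n$ and $T$, and also $L$ where it occurs. A randomised algorithm meets a bound if it does so with probability at least $9/10$ on every input. In the lower bounds, all expert probabilities are rationals of $O(\log T)$ bits. In the upper bounds we count arithmetic operations. Rounding errors there grow by at most a constant factor per round, so polynomially many bits per number suffice.

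**Theorem 1** (Learning Where to Switch). *Fix a rational $\alpha\in(0,1)$.*

*(a) Assume Subexponential LPN. For any constants $A,\delta>0$, no algorithm that runs in time $\mathrm{poly}(n,T)$ has prior regret at most $n^AT^{1-\delta}$.*

*(b) Assume Sparse Parity. There is a $c_\alpha>0$ such that, for every sufficiently small constant $\varepsilon$ and every efficiently computable horizon $T(n)\ge1/\varepsilon$, no algorithm with total running time $O(n^{c_\alpha\ln(1/\varepsilon)})$ has prior regret at most $\varepsilon T$.*

*Both statements hold even for binary outcomes and close experts.*

*(c) For close experts and every $k\ge1$, there is an algorithm that uses $O(kn^{k+1})$ operations per round and has prior regret at most*

$$\sqrt{\tfrac12Tk\ln n}+2^{-k-2}\,T.$$

With $k=\lceil\log(1/\varepsilon)\rceil$ and $T=\lceil2k\varepsilon^{-2}\ln n\rceil$, part (c) gives regret at most $\varepsilon T$ in total time $n^{O(\log(1/\varepsilon))}$, which matches (b). With $k=\lceil\log T\rceil$ it gives regret $O(\sqrt{T\log T\log n})$ in quasi-polynomial time.

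The lower bounds extend to every larger comparison class, such as an unknown rate together with an unknown prior. They also apply to investment. Read $2P_\xi(x_t\mid x^{t-1})$ as the gross return of asset $\xi$. Then $\mathbb F_{\alpha,w}$ is the strategy that rebalances a fraction $\alpha$ of its wealth to the target $w$ each day. So, under Subexponential LPN, efficient universal portfolios exist for full rebalancing but not for partial rebalancing.

**Theorem 2** (Learning When to Switch). *The following upper bounds hold for every fixed $n$. The lower bounds hold for two experts and binary outcomes.*

*(a) Excess $O(\sqrt T)$ is attainable with unlimited computation, and excess $O(T/\log T)$ is attainable in time $\mathrm{poly}(T)$.*

*(b) Assuming LPN, no polynomial-time algorithm has excess $O(T^{1-\delta})$ for any $\delta>0$. Assuming Subexponential LPN, none has excess $O(T/\log^7T)$.*

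*(c) Fix an integer $\kappa\ge2$, and consider expert sequences with $m\ge L^\kappa$ segments, each of length at most $L$. There is a polynomial-time algorithm such that, for all large $L$,*

$$X\le\frac4\kappa\,m\ln L.$$

*Assuming Sparse Equations, there is a $c_0>0$, independent of $\kappa$, such that no polynomial-time algorithm achieves $X\le(c_0/\kappa)\,m\ln L$ for all large $L$.*

In the setting of (c), part (a) gives excess $O(m^{3/4})$ with unlimited computation. The cost per switch therefore tends to zero for an unrestricted forecaster, while under the assumption it tends to infinity for an efficient one.

## 3 Learning the Prior

The lower bound constructs data that look like fair coin flips, but that `Fixed-Share` predicts slightly better than chance if it has the right prior. This needs a likelihood that depends on the prior through a polynomial of high degree. Multiplying many informative rounds would produce such a polynomial, but `Fixed-Share` would lose more on those rounds than the high-degree term could repay. We therefore use rounds in which its prediction is exactly a fair coin, although its weights keep changing.

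### 3.1 Silent Blocks

Let the outcomes be $y_t\in\{-1,1\}$, and put $c=\alpha/22$.

**Definition 1** (Silent Block). Let $k\ge2$ and $0<\sigma\le c$, and give each expert a *type* $z\in\{-1,0,1\}$. A silent block has $k+1$ rounds, of which the second is the *probe*. An expert of type $z$ gives outcome $y$ in round $t$ the probability

$$\tfrac12\big(1+\sigma yz^2\big)\quad\text{if }t=2,\qquad\tfrac12\Big(1+\frac{cyz}{1+\tau_tz}\Big)\quad\text{otherwise.}$$

Here $\tau_1=0$, $\tau_3=\bar\alpha\tau_2$, and $\tau_{t+1}=\bar\alpha(\tau_t+cy_t)$ for $t\ne2$.

By induction $|\tau_t|\le c/\alpha=1/22$. Every prediction thus has the form $(1+\phi)/2$ with $|\phi|\le\alpha/21$, and so the experts are close.

**Lemma 1** (Silent Block Lemma). *Suppose $w$ gives mass $u/2$ to each of the types $1$ and $-1$. Then*

$$2^{k+1}\,\mathbb F_{\alpha,w}(y^{k+1})=1+\sigma y_2\,g(u),$$

*where $g$ is a polynomial that is determined by $(y_t)_{t\ne2}$ and satisfies $0\le g\le1$ on $[0,1]$. If $y_t=1$ for all $t\ne2$, then $g$ has degree $k$ and leading coefficient $(-1)^{k-1}K$, with $K\ge(\alpha\bar\alpha^2c^2)^k$.*

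The term of degree $k$ is of first order in $\sigma$, whereas the expected loss on fair coin flips is of second order. For small $\sigma$, even a slight correlation between the probe and that term is therefore a net gain. Note that the bound on $K$ vanishes at the two easy rates $\alpha=0$ and $\alpha=1$.

### 3.2 Embedding a Parity

A polynomial of degree $k$ in the average of $k$ fair bits correlates with their parity. Correlation with a parity is a known route to hardness in agnostic learning [Kalai et al., 2008], and Lemma 1 makes it available here.

**Lemma 2** (Parity Lemma). *There is a constant $C=C(\alpha)$ with the following property. Let $k\ge2$ and $T\ge e^{Ck}$, and consider i.i.d. samples $(a,b)\in\{0,1\}^N\times\{0,1\}$. In the planted case, some $k$ coordinates of $a$ are independent fair bits, and $b$ is their parity plus an error drawn from $\nu$. In the null case, $b$ is an independent fair bit.*

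*Suppose an algorithm has prior regret at most $e^{-Ck}T$ for $2N$ close experts and horizon $T$. Then there is a test that accepts with probability at least $0.87$ in the planted case and at most $0.1$ in the null case. It uses at most $T$ samples, one run of the algorithm, and additional time polynomial in $N$ and the length of that run.*

### 3.3 Expanding the Prior

The matching algorithm expands the predictions of $\mathbb F_{\alpha,w}$ as a power series in $w$, and truncates it at degree $k$. The result is linear in the product distribution $w^{\otimes k}$, so we may learn an arbitrary distribution on $\Xi^k$ instead. Such relaxations are familiar in improper learning [Shalev-Shwartz et al., 2011]. What has to be shown is that the series stays bounded for all time.

**Lemma 3** (Expansion Lemma). *For close experts one can compute predictions $R_v(\cdot\mid x^{t-1})$ for all $v\in\Xi^k$, using $O(kn^{k+1})$ operations per round, such that $0.8P_1\le R_v\le1.2P_1$ and, for every $w$,*

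$$\mathbb F_{\alpha,w}(x_t\mid x^{t-1})\le\big(1+2^{-k-2}\big)\sum_{v\in\Xi^k}w^{\otimes k}(v)\,R_v(x_t\mid x^{t-1}).$$

The algorithm of Theorem 1(c) combines the $R_v$ by the exponentiated gradient method [Helmbold et al., 1998].

## 4 Learning the Segment Lengths

### 4.1 Two Algorithms

The first algorithm lifts a code based on integer partitions, as in Csiszár and Shields [1996], and restarts it periodically.

**Lemma 4** (Restart Lemma). *For every $N\le T$ there is an algorithm that uses $n^2e^{O(\sqrt N)}$ operations per round and satisfies*

$$X\le\lceil T/N\rceil\big(\pi\sqrt{2N/3}+2\ln N+\ln n\big).$$

The second algorithm pays the full cost of locating a switch only once every $k$ switches. It uses the technique of sleeping experts [Freund et al., 1997, Koolen et al., 2012].

**Definition 2** (`Phrase-Share`). A *phrase* is a list $v$ of between $1$ and $k$ lengths from $\{1,\dots,L\}$, where $L\geq2$. Let $J=\lceil\log(4k^2LT^k)\rceil$. There is an *account* for every phrase $v$ and every rate $\theta\in\{2^{-1},\dots,2^{-J}\}$. The accounts start with equal *idle* weights, which sum to one. Each round has three steps.

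1. Every account $(v,\theta)$ moves a fraction $\theta$ of its idle weight into a new *bet*. The bet predicts with the uniform Bayesian mixture over all expert sequences that start now and have segment lengths $v$.
2. The algorithm predicts with the weighted average of all running bets.
3. The weight of each bet is multiplied by the probability it gave to the outcome, divided by the probability the algorithm gave to it. A bet that has completed its phrase returns its weight to its account.

**Lemma 5** (Phrase Lemma). *`Phrase-Share` uses $O(nkJL^{k+1})$ operations per round. For every expert sequence whose $m$ segments have length at most $L$,*

$$X\le\lceil m/k\rceil\ln(22k^2L)+2L^k\ln(2JL^k).$$

### 4.2 Embedding an Equation

At a switch the model forgets everything except the current time, and the current time is the sum of the preceding segment lengths. We use this sum to evaluate a linear equation. The coarse part of each length names a term and is visible in the data. The fine part is the secret value of that term, and stays hidden.

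Consider words $v$ over the letters $\{1,\dots,\lambda\}$. For $0<\theta<1$, let

$$G(v)=\theta\big((1-\theta)/\lambda\big)^{|v|}$$

be the distribution with geometric length and uniform letters. A *word equation* is a pair $(v,b)$ with $b\in\{0,\dots,q-1\}$. The word is drawn from $G$, conditioned on an event that has probability at least $\rho$ and implies $|v|\le k$. In the null case $b$ is uniform and independent of $v$. In the planted case

$$b\equiv s(v_1)+\dots+s(v_{|v|})+e\pmod q,$$

for a secret table $s:\{1,\dots,\lambda\}\to\{0,\dots,q-1\}$ and an independent error $e\sim\nu$.

**Lemma 6** (Clock Lemma). *Put $L_0=kq(\lambda+21)$ and $T_0=M(k+1)L_0$. From $M$ independent word equations one can generate, in time $\mathrm{poly}(T_0)$, binary data $x^T$ for two experts, with $M\le T\le T_0$, such that the following holds. Let $Z$ be the product of $G(v)/(20\rho kq)$ over the $M$ words.*

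*(a) In the null case, every forecaster has $Q(x^T)\ge10\,T_0Z$ with probability at most $1/10$.*

*(b) In the planted case, with errors $e_1,\dots,e_M$, there is an expert sequence with $P_{\xi^T}(x^T)=1$. It has $|v|+1$ segments for each word $v$, all of length at most $L_0$, and satisfies*

$$-m\hat H\ge\ln Z+\sum_{j=1}^M\ln\frac{20\rho q\,\nu(e_j)}{21}.$$

For large $q$, knowing the table saves about $0.9\ln q$ per equation. When an equation has $k$ terms, this is a saving of order $(\ln q)/k$ per switch, which corresponds to the first term of Lemma 5.

## 5 Conclusion

Regret bounds for observed switches lift to expert tracking. Under the assumptions of Section 2.2, efficient algorithms do not. This already happens for two simple extensions of learning the switching rate: learning the prior, and learning the distribution of segment lengths. For close experts, the time needed to learn the prior to average regret $\varepsilon$ is $n^{\Theta(\log(1/\varepsilon))}$. For at least $L^\kappa$ segments of length at most $L$, the polynomial-time cost of learning the lengths is $\Theta(\kappa^{-1}\log L)$ per switch.

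**Future Research** Lemma 3 needs close experts. We do not know whether quasi-polynomial time suffices for prior regret $\mathrm{poly}(n)\,T^{1-\delta}$ with arbitrary experts. For unrestricted segment lengths, Theorem 2 places the best polynomial-time excess between $T/\log^7T$ and $T/\log T$ under Subexponential LPN, and the correct power of the logarithm remains open.

## A Proofs

**Silent Block Lemma (Lemma 1)** Multiply all predictions by $2$, and write the unnormalised forward weight of an expert $\xi$ of type $z$ as $w(\xi)f(z)$. The total weight is

$$\langle f\rangle=f(0)+u\,\Delta f,\qquad\text{where }\Delta f=\tfrac12\big(f(1)+f(-1)\big)-f(0).$$

Initially $f=1$. The probe multiplies $f$ by $1+\sigma y_2z^2$, and any other round multiplies it by

$$\Lambda_t(z)=1+\frac{cy_tz}{1+\tau_tz}.$$

A transition replaces $f$ by $\bar\alpha f+\alpha\langle f\rangle$. All these operations are linear and preserve nonnegativity.

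First take $\sigma=0$. We claim that $f=1+\tau_tz$ at the start of round $t$. This follows by induction, because $(1+\tau_tz)\Lambda_t(z)=1+(\tau_t+cy_t)z$, and any function $1+\tau z$ has total weight $1$ and is sent by the transition to $1+\bar\alpha\tau z$. The final weight is therefore $1$.

For general $\sigma$, linearity gives final weight $1+\sigma y_2g(u)$. Here $g$ is the final weight obtained by continuing from the function $z^2(1+\tau_2z)$ just after the probe. That function lies between $0$ and $1+\tau_2z$, so $0\le g\le1$.

It remains to find the leading term of $g$. After the next transition the function is $\bar\alpha z^2(1+\tau_2z)+\alpha u$. It has degree $1$ in $u$, with leading coefficient $\alpha$. Suppose that before round $t$ the function $f$ has degree $j$ in $u$, with a leading coefficient $D$ that does not depend on $z$. Then $\langle\Lambda_tf\rangle$ has degree at most $j+1$, and its coefficient of $u^{j+1}$ is $D\,\Delta\Lambda_t$. After the transition that coefficient is $\alpha D\,\Delta\Lambda_t$, again independent of $z$. Hence $g$ has degree at most $k$, and its coefficient of $u^k$ is

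$$\alpha^{k-1}\prod_{t=3}^{k+1}\Delta\Lambda_t,\qquad\text{where }\Delta\Lambda_t=-\frac{cy_t\tau_t}{1-\tau_t^2}.$$

If $y_t=1$ for all $t\ne2$, then $\tau_t\ge\bar\alpha^2c$ for all $t\ge3$. Each factor $\Delta\Lambda_t$ is then at most $-\bar\alpha^2c^2$. □

**Parity Lemma (Lemma 2)** Put $\gamma=(\alpha\bar\alpha^2c^2/14)^k$ and $\sigma=\gamma/2$. Let $r=O(k)$ be the least integer with $\bar\alpha^r\le\gamma^2/32$, and let $M=\lfloor T/(k+1+r)\rfloor$. Choose $C$ so large that, for all $k\geq2$ and $T\ge e^{Ck}$,

$$M\gamma^2\ge10^4\qquad\text{and}\qquad e^{-Ck}T\le M\gamma^2/16.$$

The experts are the pairs $(i,\pm)$ for $1\le i\le N$. For each of $M$ samples $(a,b)$ we create a silent block in which expert $(i,\pm)$ has type $\pm a_i$. We first draw the $k$ outcomes $(y_t)_{t\ne2}$ as fair signs. If they all equal $1$ we set $y_2=2b-1$, and otherwise we draw $y_2$ as a fair sign too. The block is followed by $r$ idle rounds, in which all experts predict $1/2$ and the outcomes are fair signs. More idle rounds at the end bring the length to $T$. The test runs the algorithm on these data, and accepts if $2^TQ(y^T)\ge10$.

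In the null case, condition on all vectors $a$ and on the algorithm's random bits. The experts are then fixed functions of the past outcomes, and $y^T$ is uniform. Thus $\mathbb E[2^TQ(y^T)]=1$, and Markov's inequality bounds the probability of acceptance by $0.1$.

In the planted case, let $S$ be the set of $k$ relevant coordinates, and let $w$ be uniform on the experts $(i,\pm)$ with $i\in S$. Lemma 1 applies with $u=k^{-1}\sum_{i\in S}a_i$. Write $\chi=\prod_{i\in S}(-1)^{a_i}$. A monomial in $(a_i)_{i\in S}$ that omits a variable is uncorrelated with $\chi$. Hence

$$\mathbb E[\chi u^j]=0\quad(j<k),\qquad\mathbb E[\chi u^k]=\frac{k!}{k^k}\Big(-\frac12\Big)^k.$$

Also $\mathbb E[2b-1\mid a]=-\frac45\chi$. Using $k!\ge(k/e)^k$ and $5e<14$, we obtain

$$\mathbb E[y_2g(u)]=2^{-k}\cdot\frac45\,K\,\frac{k!}{(2k)^k}\ge\gamma.$$

Let $Y=\ln(1+\sigma y_2g(u))$. Then $|Y|\le\gamma$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we also have $\mathbb EY\ge\sigma\gamma-\sigma^2=\gamma^2/4$.

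After $r$ idle rounds, the normalised weights of `Fixed-Share` are at least $(1-\bar\alpha^r)w$ coordinatewise. As $\ln(1-\bar\alpha^r)\ge-\gamma^2/16$, it follows that

$$\ln\big(2^T\mathbb F_{\alpha,w}(y^T)\big)\ge\sum_{j=1}^MY_j-\frac{M\gamma^2}{16},$$

where the $Y_j$ are independent copies of $Y$. By Chebyshev's inequality, the right-hand side is at least $M\gamma^2/8$ except with probability at most $256/(M\gamma^2)<0.03$. If the regret guarantee holds too, then $\ln(2^TQ(y^T))\ge M\gamma^2/16>\ln10$, and the test accepts. □

**Expansion Lemma (Lemma 3)** A *series* is a real function $f$ on finite words over $\Xi$. Constants are series supported on the empty word. Define

$$(fh)(v)=\sum_{v=v'v''}f(v')h(v''),\qquad\|f\|=\sum_{j\ge0}2^j\max_{|v|=j}|f(v)|,\qquad f[w]=\sum_vf(v)\prod_iw(v_i).$$

For a family of series indexed by $\xi$, the maximum in the norm also ranges over $\xi$. The norm is submultiplicative, and on series of finite norm the map $f\mapsto f[w]$ preserves sums and products. Deleting the words longer than $k$ changes $f[w]$ by at most $2^{-k-1}\|f\|$.

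Write $P_\xi(x\mid x^{t-1})=P_1(x\mid x^{t-1})(1+\phi_t(\xi,x))$, with $|\phi_t|\le\alpha/10$. Starting from $f_{1,\xi}=1$, define

$$h_{t,x}(\xi v)=\phi_t(\xi,x)f_{t,\xi}(v),\qquad f_{t+1,\xi}=\alpha+\bar\alpha\big(1+\phi_t(\xi,x_t)\big)f_{t,\xi}\,(1+h_{t,x_t})^{-1},$$

where $h_{t,x}$ vanishes on the empty word.

If $\|f_t\|\le2$, then $\|h_{t,x}\|\le0.4\alpha$. The inverse is then a convergent geometric series, and

$$\|f_{t+1}\|\le\alpha+2\,\frac{(1-\alpha)(1+0.1\alpha)}{1-0.4\alpha}\le\alpha+2\Big(1-\frac\alpha2\Big)=2.$$

Here we used $(1-\alpha)(1+0.1\alpha)\le1-0.9\alpha\le(1-0.5\alpha)(1-0.4\alpha)$. So both norm bounds hold for all $t$.

Evaluated at $w$, the recursion is the `Fixed-Share` update. By induction, the normalised weight of $\xi$ in round $t$ is $w(\xi)f_{t,\xi}[w]$, and

$$\mathbb F_{\alpha,w}(x\mid x^{t-1})=P_1(x\mid x^{t-1})\big(1+h_{t,x}[w]\big).$$

Now set

$$R_v(x\mid x^{t-1})=P_1(x\mid x^{t-1})\Big(1+\sum_{j=1}^kh_{t,x}(v_1\cdots v_j)\Big).$$

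The sum over $j$ has absolute value at most $\|h_{t,x}\|/2\le0.2$. Moreover $\sum_xP_1(x\mid x^{t-1})\phi_t(\xi,x)=0$, so $R_v$ is a distribution. Averaging over $v\sim w^{\otimes k}$ gives the prediction of $\mathbb F_{\alpha,w}$ with $h_{t,x}$ truncated at length $k$. The relative error is at most $0.4\cdot2^{-k-1}/0.8=2^{-k-2}$.

Only words of length at most $k$ need to be stored. There are $O(n^{k+1})$ coefficients, and each coefficient of a product or an inverse takes $O(k)$ operations. □

**Learning Where to Switch (Theorem 1)** For (a), we may assume $\delta<1$. Take an LPN instance and let $k=\lceil\sqrt d\rceil$. By appending random coordinates to $a$, with random secret bits of our own, we may assume $d=k^2$.

Split $a$ and $s$ into $k$ groups of $k$ bits. Replace $a$ by the list of all nonzero parities within each group, which has $N=k(2^k-1)$ entries. With probability at least $1-k2^{-k}$, every group of $s$ is nonzero. In that case $\langle a,s\rangle$ is the parity of $k$ entries of the list, and these entries are independent fair bits. Take $n=2N$ and an integer $T=2^{O(k)}$ with $T^\delta\ge n^Ae^{Ck}$. Then $n^AT^{1-\delta}\le e^{-Ck}T$, so Lemma 2 gives a detector that runs in time $2^{O(\sqrt d)}$.

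For (b), apply Lemma 2 directly with $N=d$ and $k=\lfloor\ln(1/\varepsilon)/C\rfloor$. Then $\varepsilon\le e^{-Ck}$ and $T\ge e^{Ck}$. The detector runs in time $d^{O(1+c_\alpha\ln(1/\varepsilon))}$, with an absolute implied constant. This is $O(d^{\beta k})$ once $c_\alpha$ and $\varepsilon$ are small enough.

For (c), predict with $Q=\sum_v\mu_t(v)R_v$. Here $\mu_t$ are exponential weights on $\Xi^k$ for the gains

$$g_t(v)=\frac{R_v(x_t\mid x^{t-1})}{Q(x_t\mid x^{t-1})}\in\big[\tfrac23,\tfrac32\big].$$

For $N'$ actions with gains in an interval of length one, tuned exponential weights have regret at most $\sqrt{\frac12T\ln N'}$ [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2]. Since $\sum_v\mu_t(v)g_t(v)=1$, every distribution $\mu$ on $\Xi^k$ satisfies

$$\sum_t\ln\sum_v\mu(v)g_t(v)\le\sum_t\Big(\sum_v\mu(v)g_t(v)-1\Big)\le\sqrt{\tfrac12Tk\ln n}.$$

Take $\mu=w^{\otimes k}$ and apply Lemma 3. □

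**Restart Lemma (Lemma 4)** Divide time into $\lceil T/N\rceil$ intervals of length at most $N$. On each interval use the following HMM. Draw an integer partition of the interval's length uniformly, put its parts in uniformly random order, and assign experts uniformly, subject to neighbours being different.

An integer at most $N$ has at most $e^{\pi\sqrt{2N/3}}$ partitions. A state records the multiset of unused parts, the time left in the current part, and the current expert. This gives the running time.

Within an interval, all pieces of $\xi^T$ except the first and the last are complete segments. The number of distinct orderings of their lengths is at most $\prod1/\hat p(\ell)$, because each ordering has probability $\prod\hat p(\ell)$ under independent sampling from $\hat p$. Including the two end pieces multiplies this number by at most $N^2$. The experts cost $\ln n$ per interval and $\ln(n-1)$ per switch. Summing over the intervals and subtracting the bracket in (2) proves the bound. □

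**Phrase Lemma (Lemma 5)** There are at most $2JL^k$ accounts. Each has at most $kL$ running bets, and a bet is updated in $O(n)$ operations. We may assume $P_{\xi^T}(x^T)>0$. New bets give weight to all experts, so step 3 never divides by zero. That step preserves the total weight of the bets, and hence the total weight is always one.

Cut $\xi^T$ into $B=\lceil m/k\rceil$ consecutive phrases. For an occurrence $I$ of a phrase, let $r_I$ be the probability that a bet on it gives to the outcomes in $I$, divided by the probability that the algorithm gives to them. Then

$$\sum_I\ln r_I\ge\ln\frac{P_{\xi^T}(x^T)}{Q(x^T)}-B\ln n-(m-B)\ln(n-1).\tag{3}$$

For each phrase $v$ that occurs, let $\mu(v)=\prod_i\hat p(v_i)\ge T^{-k}$. Choose an available rate $\theta_v$ with

$$\frac{\mu(v)}{4k^2L}<\theta_v\le\frac{\mu(v)}{2k^2L}.$$

Across an occurrence $I$ of $v$, the idle weight of account $(v,\theta_v)$ is multiplied by at least $\theta_vr_I$. In any other round it is multiplied by at least $1-\theta_v\ge e^{-2\theta_v}$. It starts at $1/(2JL^k)$ or more and never exceeds one. Therefore

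$$\sum_{I\text{ occurrence of }v}\ln(\theta_vr_I)\le2T\theta_v+\ln(2JL^k).$$

Sum this over the at most $2L^k$ phrases that occur. Since $\sum_v\mu(v)\le k$ and $T\le mL$, we have $2T\sum_v\theta_v\le m/k\le B$. The terms $-\ln\mu(v)$, summed over all occurrences, equal $m\hat H$. So

$$\sum_I\ln r_I\le m\hat H+B\ln(4ek^2L)+2L^k\ln(2JL^k).$$

Combine this with (3), using $n/(n-1)\le2$ and $8e<22$. □

**Clock Lemma (Lemma 6)** *The experts.* Name the experts $0$ and $1$. Each round is either *open* or *blind*. In an open round, expert $j$ predicts outcome $j$ with certainty. In a blind round, both predict $0$ with certainty.

Put $B=kq$. Time is divided into blocks, and within a block the rounds are numbered from $1$. Round $1$ and the multiples of $B$ are open. Other rounds are blind until the same outcome has appeared at $\lambda+1$ consecutive multiples of $B$ in the block. From then on every round is open, and the first one with a different outcome is round $1$ of the next block. These rules depend only on past outcomes, so they define two fixed experts.

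*The data.* Each equation $(v,b)$ yields one block. Let $h=|v|$ and $I_r=v_1+\dots+v_r$, with $I_0=0$. Draw $V$ uniformly from $\{0,\dots,20k-1\}$. The block has length

$$t^*=B(I_h+\lambda+1)+qV+b.$$

Read at the multiples of $B$, its outcomes start with alternating runs of lengths $v_1,\dots,v_h,\lambda+1$. The outcome of the last run is then repeated up to round $t^*$. Round $1$ carries the outcome of the first run. This is $0$ in the first block, and otherwise the opposite of the previous block's last outcome. Blind rounds carry $0$.

The construction does not use $s$, and all triples $(v,b,V)$ can be read back from $x^T$. Each block has length at most $(k+1)L_0$.

*The null case.* Each triple has probability at most $G(v)/(20\rho kq)$. So each data sequence $x$ has probability at most its value $Z=Z(x)$. Fix the forecaster's random bits, and let $Q_T$ be its distribution when it is told the horizon $T$. The event in (a) has probability at most

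$$\sum_{T\le T_0}\ \sum_{x\in\{0,1\}^T}\frac{Q_T(x)}{10\,T_0}=\frac1{10}.$$

*The planted case.* Let $S_r=s(v_1)+\dots+s(v_r)$, so that $0\le S_r<B$. In each block use $h+1$ segments, alternating between the two experts throughout and starting with expert $0$. Segment $r\le h$ ends at round $BI_r+S_r$, and the last segment ends at round $t^*$.

Because $S_r<B$, round $Bj$ lies in segment $r\le h$ exactly when $I_{r-1}<j\le I_r$. All later open rounds of the block lie in the last segment. Hence this expert sequence predicts every outcome with certainty.

Segment $r\le h$ has length $Bv_r+s(v_r)$. Represent the error $e$ in $\{0,\dots,q-1\}$, and write $b=S_h+e-qi$ with $0\le i\le k$. The last segment then has length

$$B(\lambda+1)+qU+e,\qquad\text{where }U=V-i\in\{-k,\dots,20k-1\}.$$

All these lengths are at most $L_0$.

Let $p$ be the following distribution. With probability $1-\theta$, output $Bj+s(j)$ for a uniform letter $j$. With probability $\theta$, output $B(\lambda+1)+qU+e$, with $U$ uniform on its $21k$ values and $e\sim\nu$. The product of $p$ over the lengths in one block is at least $G(v)\nu(e)/(21k)$. By (1), this proves (b). □

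**Learning When to Switch (Theorem 2)** *Upper bounds.* Part (a) is Lemma 4 with $N=T$ and with $N=\min\{T,\lceil\log^2T\rceil\}$.

For (c), use Lemma 5 with $k=\lfloor\kappa/2\rfloor\ge\kappa/3$. Then $L^k\le\sqrt m\le\sqrt T$, so the running time is polynomial. Since $T\le mL\le m^2$, as $L\to\infty$ we get

$$X\le(1+o(1))\frac mk\ln L+O(\sqrt m\ln m)\le\frac4\kappa\,m\ln L.$$

*The detector.* Given word equations, generate the data of Lemma 6, run the algorithm, and accept if $Q(x^T)\ge10\,T_0Z$. In the null case this accepts with probability at most $1/10$. In the planted case, (2) and Lemma 6(b) give

$$\ln\frac{Q(x^T)}Z\ge\sum_{j=1}^M\ln\frac{20\rho q\,\nu(e_j)}{21}-\ln2-X.$$

The summands are independent and have variance at most $\ln^2(9q)$. Their mean $\Gamma$ satisfies

$$\Gamma\ge\ln\frac{20\rho q}{21}-0.326-0.1\ln(q-1),$$

because the binary entropy of $1/10$ is below $0.326$. In both applications below, $\Gamma=\Omega(\ln q)$, $M\to\infty$ and $\ln T_0=o(M)$. By Chebyshev's inequality the sum is then at least $\frac34M\Gamma$ with probability $1-o(1)$. So any algorithm that guarantees

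$$X\le\tfrac12M\Gamma\tag{4}$$

yields a detector.

*From LPN.* Let $q=2$. The letters are the $\lambda=2d$ pairs $(j,c)$ of a position $j\le d$ and a bit $c$, with table $s(j,c)=cs_j$. Put

$$k_1=\lceil d\ln(40d)\rceil,\qquad\theta=\frac1{40k_1},\qquad k=120k_1.$$

Let $E$ be the event that a word has length at most $k$ and contains every position. Under $G$, a word is shorter than $k_1$ with probability at most $1/40$, and longer than $k$ with probability at most $e^{-3}<1/20$. Given length at least $k_1$, it misses some position with probability at most $de^{-k_1/d}\le1/40$. So we may take $\rho=0.9$, and then $\Gamma>0.2$.

Given a sample $(a,b)$, draw the positions of a word from $G$ conditioned on $E$, by rejection sampling. Then draw its bits uniformly, subject to the bits attached to each position $j$ summing to $a_j$ modulo $2$. As $a$ is uniform, the word $v$ has distribution $G(\cdot\mid E)$, and $(v,b)$ is a word equation. Here $T_0=O(Md^3\ln^2d)$.

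If $X=O(T^{1-\delta})$, take $M=d^{\lceil4/\delta\rceil}$. Then $X=O(T_0M^{-\delta})=o(M)$. So (4) holds, and the detector runs in time $\mathrm{poly}(d)$. If $X=O(T/\log^7T)$, take $M=2^{\lceil\sqrt d\rceil}$. Then $X=O(T_0d^{-7/2})=o(M)$, and the detector runs in time $2^{O(\sqrt d)}$. This proves (b).

*From Sparse Equations.* Let $k_0\ge4/\beta$ be an integer such that the assumption applies to all $k\ge k_0$. Put $k=k_0\kappa$ and $M=\lceil d^{\beta k}\rceil$. The letters are the $\lambda=d(q-1)$ pairs $(j,c)$ with $c\ne0$, with table $s(j,c)=cs_j\bmod q$.

Turn a sample $(a,b)$ into a word equation by listing the nonzero entries of $a$ in random order. The word is distributed as $G$, conditioned on having length $k$ and distinct positions. With $\theta=1/(k+1)$ and $d$ large, this event has probability at least $\rho=1/(3(k+1))$, and $\Gamma\ge0.8\ln d$.

As $q\le2d$, we have $L_0=O(kd^3)$. For large $d$ all segments therefore have length at most $L=d^4$. Their number is $m=(k+1)M\ge L^\kappa$. Finally,

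$$\tfrac12M\Gamma\ge\frac{m\ln L}{10(k+1)}\ge\frac{m\ln L}{20k_0\kappa}.$$

So a polynomial-time algorithm with $c_0=1/(20k_0)$ would satisfy (4), and give a detector that runs in time $\mathrm{poly}(d)$ using $M$ samples. This proves (c). □
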